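# Bayes–Sard Error Bars for Every Integrand and Every Length-Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes–Sard cubature returns a credible interval for an integral. Its authors left open whether this interval can be trusted once the kernel parameters have been estimated. We answer the question for periodised Matérn kernels and independent uniform nodes in dimension $d\ge3$. After inflation by a constant, the interval has any prescribed frequentist coverage, for *every measurable integrand* and *simultaneously for all length-scales*. The only caveat is an unavoidable one: spikes on a set of measure $O(1/n)$ must first be trimmed from the target. We also prove that no choice of length-scale makes the estimator worse than the Monte Carlo rate. With empirical Bayes, both the error and the width attain the optimal randomised rate for every Sobolev smoothness up to that of the kernel. Exactness on constants is essential: standard Bayesian cubature with empirical Bayes can have error of order one while reporting a width of order $n^{-1/2}$.

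## 1 Introduction

The subject of this paper is error assessment for an integral $I(f)=\int_D f\,\mathrm d\nu$ that is computed from $n$ values of $f$. *Bayesian cubature* (BC) models $f$ as a Gaussian process and reports the posterior of $I(f)$ [5]. The *Bayes–Sard cubature* (BSC) of Karvonen, Oates and Särkkä [11] adds a parametric mean with a flat prior, which makes the rule exact on a chosen space $\pi$. They observed empirically that BSC is much less sensitive than BC to the kernel length-scale. They closed by asking for an analysis of its uncertainty quantification that takes parameter estimation into account.

The closest earlier answer is [12]. There the length-scale is fixed, the nodes are deterministic, and $f$ either lies in the reproducing kernel Hilbert space or has an exact Sobolev smoothness. The ratio of error to credible width is shown to be $O(n^{1/2})$, up to logarithms in the second case. Joint estimation of parameters is explicitly left open. Related studies of estimated amplitude and smoothness are [10, 17, 20]. In the white noise model, inflated empirical Bayes credible balls are known to cover under a polished tail condition on the truth [22].

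More is known about the point estimate. With independent nodes and a Sobolev kernel of order $\alpha$, BC has expected error $O(n^{-\alpha/d})$ for $f\in H^\alpha$, provided that the length-scale stays in a compact interval [15, Thm. 5.7]; see also [3, 13]. Control functionals gain a factor $n^{-1/2}$ over the approximation error by splitting the sample [19]. Bounds that are explicit in a deterministic length-scale have recently been obtained for interpolation at quasi-uniform points [21].

We show that, with random nodes, the Bayes–Sard interval needs neither an assumption on the integrand nor a restriction on how the length-scale is chosen. The contributions are (i) a finite-sample coverage theorem for all measurable integrands and all length-scales at once; (ii) a maximal inequality that proves robustness to the length-scale; (iii) optimal adaptive rates for the error and the width under empirical Bayes; and (iv) a proof that these guarantees fail for standard BC.

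## 2 Methods

This section specifies the method and states the main results. Apart from one short argument, proofs are deferred to the supplement.

### 2.1 The Bayes–Sard Model

Fix $d\ge3$ and a real $\alpha>d/2$. Let $D=[0,1)^d$ with opposite faces identified, and let $\nu$ be uniform. The nodes $X=\{x_1,\dots,x_n\}$ are independent draws from $\nu$, and all probabilities refer to them. Put $h=n^{-1/d}$ and $m=\lceil\alpha\rceil$. For a length-scale $\ell\in(0,\infty)$ we use the periodised Matérn kernel

$$k_\ell(x,x')=\sum_{\omega\in2\pi\mathbb Z^d}(\ell^{-2}+|\omega|^2)^{-\alpha}\,\mathrm e^{\mathrm i\omega\cdot(x-x')}.$$

The integrand may be any measurable real function on the cube. It need not match across opposite faces.

Until Sec. 2.5, $\pi$ consists of the constants. Write $K$ for the kernel matrix and $f_X$ for the data. The kernel mean is a constant $k_\nu$, so the BSC mean and variance of [11] reduce to

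$$\mu_\ell(f)=\frac{\mathbf 1^\top K^{-1}f_X}{\mathbf 1^\top K^{-1}\mathbf 1},\qquad \sigma_\ell^2=\frac1{\mathbf 1^\top K^{-1}\mathbf 1}-k_\nu .$$

The corresponding quantities for BC are

$$\mu^{\rm BC}_\ell(f)=\frac{\mu_\ell(f)}{1+\sigma_\ell^2/k_\nu},\qquad(\sigma_\ell^{\rm BC})^2=\frac{\sigma_\ell^2}{1+\sigma_\ell^2/k_\nu}.\tag{1}$$

Let $\mathcal F_\ell(f)=f_X^\top K^{-1}f_X$ and $\mathcal E_\ell(f)=\min_{c\in\mathbb R}\mathcal F_\ell(f-c)$, and define the widths

$$W_\ell(f)=\sigma_\ell\sqrt{\mathcal E_\ell(f)/n}\ \le\ W_\ell^+(f)=\sigma_\ell\sqrt{\mathcal F_\ell(f)/n}.$$

The Student-$t$ posterior used in [11], in which the amplitude is marginalised, has centre $\mu_\ell(f)$ and scale $W^+_\ell(f)$. We prove coverage for the smaller width $W_\ell$ (compare [9]) and upper bounds for the larger one.

### 2.2 Coverage

We measure the height of features at the resolution of the nodes by the modulus of smoothness

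$$\operatorname{osc}_n(f)=\sup_{x\in D,\ |y|\le h}\Big|\sum_{j=0}^m(-1)^j\binom mj f(x+jy)\Big|.$$

**Theorem 2.1 (Coverage for every integrand).** *For each $\delta\in(0,1)$ there is $t=t(\delta,d,\alpha)$ with the following property. For every $n\ge t$ and every measurable $f\colon D\to\mathbb R$ there is a bounded, non-random $g$ with $\nu(f\ne g)\le t/n$ such that*

$$\mathbb P\Big(|\mu_\ell(f)-I(g)|+\frac{\operatorname{osc}_n(g)}n\le t\,W_\ell(f)\ \text{ for all }\ell>0\Big)\ge1-\delta.$$

Since the event concerns all $\ell$, the length-scale may be chosen from the data in any way. The function $g$ is $f$ with its rare spikes cut off. The bound on $\operatorname{osc}_n(g)$ prevents $g$ from hiding mass of its own on the exceptional set. It therefore yields a statement about $I(f)$ itself.

**Corollary 2.2 (Empirical Bernstein inequality).** *For each $\delta\in(0,1)$ there is $t=t(\delta,d,\alpha)$ such that, for every $n\ge t$ and every bounded measurable $f$,*

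$$\mathbb P\Big(|\mu_\ell(f)-I(f)|\le t\Big[W_\ell(f)+\frac{\operatorname{osc}_n(f)}n\Big]\ \text{ for all }\ell>0\Big)\ge1-\delta.$$

*Proof.* Take $t$ and $g$ from Thm. 2.1 and let $B=\{f\neq g\}$. Choose an integer $N=N(t,d,m)$ such that the ball of radius $Nh$ has volume greater than $mt/n$, and suppose that $mNh<1/2$. For each $x$, this ball contains a $y$ with $x+jy\notin B$ for $j=1,\dots,m$. Thus $|(f-g)(x)|$ is the absolute value of an $m$th difference of $f-g$ with step $y$. That difference is a sum of $N^m$ differences with step $y/N$. Hence

$$|I(f)-I(g)|\le (t/n)N^m\big(\operatorname{osc}_n(f)+\operatorname{osc}_n(g)\big),$$

and it remains to enlarge $t$. ∎

As $\ell\to0$, $\mu_\ell$ becomes the sample mean and $W_\ell$ its standard error. Cor. 2.2 thus extends the form of the empirical Bernstein inequalities of [1, 16] to all length-scales. For periodic Hölder functions of order $\beta\le m$, the additive term is $O(n^{-1-\beta/d})$. This is smaller by a factor $n^{1/2}$ than the optimal randomised error on that class.

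### 2.3 Robustness to the Length-Scale

**Theorem 2.3 (Maximal inequality).** *There are $c,C>0$, depending only on $d$ and $\alpha$, such that for all $f\in L^2(\nu)$, $\ell_0\ge0$ and $s>0$,*

$$\mathbb P\Big(\sup_{\ell>\ell_0}|\mu_\ell(f)-I(f)|>s\Big)\le\frac{C}{ns^2}\sum_{\omega\ne0}\min\big\{1,h^2(\ell_0^{-2}+|\omega|^2)\big\}^{2\alpha}|\hat f(\omega)|^2+C\mathrm e^{-cn}.$$

For $\ell_0=0$ the sum is $\operatorname{Var}_\nu(f)$. So even a length-scale picked by an adversary who sees the data retains the Monte Carlo rate. The penalty $(h/\ell_0)^{4\alpha}$ for a short length-scale also occurs in interpolation [21], but here it is divided by $n$.

### 2.4 Empirical Bayes

With the amplitude profiled out, the Gaussian process marginal likelihood is proportional to $\mathcal L(\ell)^{-n/2}$, where

$$\mathcal L(\ell)=\mathcal F_\ell(f)\,(\det K)^{1/n}.$$

Let $\hat\ell\in(0,\infty)$ be any data-dependent choice with $\mathcal L(\hat\ell)\le2\mathcal L(1)$. This includes every maximiser of the likelihood, as well as very crude approximations to one. Write $\|f\|_{H^\beta(D)}^2=\sum_\omega(1+|\omega|^2)^\beta|\hat f(\omega)|^2$.

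**Theorem 2.4 (Adaptation).** *For each $\delta\in(0,1)$ there is $t=t(\delta,d,\alpha)$ such that, for all $n\ge t$, $\beta\in[0,\alpha]$ and $f\in H^\beta(D)$,*

$$\mathbb P\Big(|\mu_{\hat\ell}(f)-I(f)|+W^+_{\hat\ell}(f)\le t\,n^{-1/2-\beta/d}\|f\|_{H^\beta(D)}\Big)\ge1-\delta.$$

By Bakhvalov's lower bound, no randomised algorithm has a better rate on $H^\beta(D)$; see [18]. The method does not know $\beta$ and does not split the sample.

### 2.5 Larger Exactness Spaces

**Proposition 2.5.** *Let $\pi$ be a finite-dimensional space of trigonometric polynomials that contains the constants, with BSC output $\mu^\pi_\ell$ and $\sigma_\ell^\pi$. Then $\sigma_\ell^\pi\ge\sigma_\ell$. Moreover, there is $t=t(\delta,d,\alpha,\pi)$ such that, for $n\ge t$ and with probability at least $1-\delta$,*

$$|\mu_\ell^\pi(f)-\mu_\ell(f)|\le t\,W_\ell(f)\quad\text{for all $\ell$ and all $f$}.$$

Consequently Thm. 2.1, Cor. 2.2 and the error bound in Thm. 2.4 also hold for $\mu^\pi_\ell$.

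## 3 Negative Results

This section shows that the exceptional set, the random nodes and the exactness condition are all needed.

### 3.1 Two Simple Examples

Let $f$ be the indicator of a set of measure $1/n$. With probability close to $1/\mathrm e$ all data vanish, and no method can distinguish $f$ from zero. This is the obstruction of Bahadur and Savage [2]. It shows that the order $1/n$ of the exceptional set and of the additive term cannot be improved.

For deterministic nodes, let $f$ be zero on $X$ and one elsewhere. The width is zero and the error is one, so Cor. 2.2 fails.

### 3.2 Standard Bayesian Cubature

By Eqn. (1), BC shrinks the Bayes–Sard estimate towards zero. Empirical Bayes does not prevent this shrinkage from being harmful.

**Theorem 3.1 (Failure of BC).** *There are $c,C>0$ such that, for every large $n$, some $f$ with $|f|\le2$ satisfies both of the following with probability at least $c$.*

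1. *The likelihood selects a short length-scale: $\inf_{\ell\ge Ch}\mathcal L(\ell)>\lim_{\ell\to0}\mathcal L(\ell)$.*
2. *For every $\ell<Ch$,*

$$|\mu^{\rm BC}_\ell(f)-I(f)|\ge c,\qquad\sigma^{\rm BC}_\ell\sqrt{\mathcal F_\ell(f)/n}\le Cn^{-1/2},\qquad|\mu_\ell(f)-I(f)|\le Cn^{-1/2}.$$

## 4 Conclusion

With independent nodes, Bayes–Sard credible intervals are valid up to a constant factor, however the length-scale is estimated. They can be misled only by mass on a set of measure $O(1/n)$. Under empirical Bayes their width is also of optimal order.

The results have limits. The inflation factor is not explicit and depends on $d$, and we do not claim exact nominal coverage. Dimensions one and two are not covered, mainly because close pairs of nodes defeat the moment bound in Lemma A.3. The proof also uses translation invariance and isotropic finite smoothness. It therefore does not treat the Gaussian and non-periodised product kernels of the experiments in [11].

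---

# Supplementary Material

## A Proof of Results in the Main Text

We first show that one node has only a local influence on the rule (Sec. A.3). The Efron–Stein inequality and analyticity in the length-scale then give Thm. 2.3 (Sec. A.4). Finally, a decomposition of Calderón–Zygmund type splits any $f$ into three parts, each controlled by the observed width (Sec. A.5).

Several tools have precedents. Decay of Lagrange functions at quasi-uniform points is studied in [7], and commutator proofs of decay are classical; see [8]. Averaging local hole sizes follows [13]. The Efron–Stein inequality is applied to nearest-neighbour integration rules in [14].

Throughout, $c,C,p>0$ and the constants in $\lesssim$ depend only on $d$ and $\alpha$, and $n$ exceeds such a constant. We write $A_\ell\preceq B_\ell$ if for each $\delta>0$ there is $t=t(\delta,d,\alpha)$ with

$$\mathbb P(A_\ell\le tB_\ell\text{ for all }\ell)\ge1-\delta\qquad\text{whenever }n\ge t.$$

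### A.1 Rescaling

For $\ell\ge h$ put $L=1/h$. For $2^{-j}h\le\ell<2^{1-j}h$ with $j\ge1$, put $L=2^j/h$. Define

$$z=(L\ell)^{-2},\qquad\lambda=n/L^d,\qquad\theta_\ell=\min\{1,h/\ell\}.$$

In the first case $\lambda=1$ and $z=\theta_\ell^2$. In the second, $\lambda=2^{-jd}$ and $z\in(1/4,1]$.

Dilate $D$ to $\mathbb T_L=(\mathbb R/L\mathbb Z)^d$, and let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure there. We call $\mathbb T_{1/h}$ the *base torus*. Multiply $k_\ell$ by $L^{2\alpha-d}$, so that it becomes the Green function of $(z-\Delta)^\alpha$. This does not change $\mu_\ell$, $W_\ell$, $W^+_\ell$ or $\mathcal L$. From now on $K$, $\sigma_\ell$, $\mathcal E_\ell$ and $\mathcal F_\ell$ refer to this normalisation.

Put $|v|_z=\|(|z|-\Delta)^{\alpha/2}v\|$. Then

$$\mathcal F_\ell(f)=\min\{|v|_z^2: v=f\text{ on }X\},\qquad k_\nu=z^{-\alpha}L^{-d}.$$

Let $s_Xf$ be the minimiser, and set

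$$T_\ell(f)=\int_{\mathbb T_L}s_Xf=z^{-\alpha}\mathbf 1^\top K^{-1}f_X,\qquad\text{so that}\quad\mu_\ell(f)=T_\ell(f)/T_\ell(1).$$

Divide the base torus into congruent cubic *cells* $Q$ of side between 1 and 2. Suppose that $X'\subset X$ has boundedly many points in each cell. The Sobolev embedding on unit cubes gives, for every $\ell$,

$$\sum_{x\in X'}|v(x)|^2\lesssim\|v\|^2_{H^\alpha(\mathbb T_L)}\lesssim\theta_\ell^{-2\alpha}|v|_z^2.\tag{A1}$$

Let $X_Q$ be independent Poisson processes of intensity $3^{-d}/2$ on the concentric cubes $3Q$. Their union is a uniform Poisson process with $n/2$ expected points. We couple it with $X$ so that it is a subset of $X$, except with probability $\mathrm e^{-cn}$.

Let $X^\circ$ collect the points of those $X_Q$ that consist of a single point lying in $Q$. Each cell contributes a uniform point, independently and with a common probability of at least $c$. In particular $|X^\circ|\ge cn$, except with probability $\mathrm e^{-cn}$.

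**Lemma A.1.** *For all $\ell$ we have $\sigma_\ell^2\gtrsim1/n$, and hence $W_\ell(f)\gtrsim\mathcal E_\ell(f)^{1/2}/n$. With probability at least $1-C\mathrm e^{-cn}$, $T_\ell(1)\gtrsim n$ for all $\ell$.*

*Proof.* The number $\sigma_\ell$ is the worst-case error of $\mu_\ell$ on the unit ball of $|\cdot|_z$. Take a smooth partition of unity on $\mathbb T_L$ at a small fixed scale, and let $v$ be the sum of the members whose supports meet $X$. Then $\mu_\ell(v)=1$, $I(v)\le1/2$ and $|v|_z^2\lesssim n$. This proves the first claim. For the second, Eqn. (A1) gives $T_\ell(1)=z^{-\alpha}\mathcal F_\ell(1)\gtrsim|X^\circ|$. ∎

### A.2 Holes and Clusters

Let $\Pi$ be the polynomials of degree less than $m$, and let $q=\dim\Pi$. Fix disjoint closed balls $U_1,\dots,U_q\subset(0,1)^d$ such that every choice of $y_j\in U_j$ is $\Pi$-unisolvent. For a cube $P$ of side $\rho\in[1,1/h]$, let $U_j(P)$ be the corresponding balls in $P$. Functions on the base torus are lifted periodically to $\mathbb R^d$.

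A *stencil* on $P$ consists of points $y_0\in3P$ and $y_j\in U_j(P)$. It defines the functional $\Lambda v=v(y_0)-p_v(y_0)$, where $p_v\in\Pi$ interpolates $v$ at $y_1,\dots,y_q$. This functional has bounded coefficients and annihilates $\Pi$. The Sobolev embedding and the Bramble–Hilbert lemma [6] give

$$|\Lambda v|\lesssim\rho^{s-d/2}|v|_{H^s(3P)},\qquad s\in\{\alpha,m\}.\tag{A2}$$

Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. For $s=\alpha$, its squares over the cubes of a tiling that meet one period sum to at most $C|v|_0^2$.

**Lemma A.2 (Holes).** *Let $Y$ consist of $N\ge1$ independent uniform points on the base torus. There is a random function $\rho\ge1$ on one period, constant on unit lattice cubes, such that $\mathbb P(\rho(y)>r)\le q\exp(-cNr^d/n)$ for $r\ge1$. Every $v\in H^\alpha$ that vanishes on $Y$ satisfies*

$$|v(y)|\lesssim\rho(y)^{\alpha-d/2}|v|_0,\qquad\int\rho^{-2\alpha-1}|v|^2\lesssim|v|_0^2.$$

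*Proof.* Let $\rho(y)$ be the least $r\in\{1,2,4,\dots\}$ with $r\le L$ such that the dyadic cube $P\ni y$ of side $r$ has a point of $Y$ in every $U_j(P)$. The tail bound follows from a union bound over $j$. If there is no such $r$, put $\rho(y)=L$ and use $\sup|v|\lesssim L^{\alpha-d/2}|v|_0$, which holds because $v$ has a zero.

Eqn. (A2) now gives the pointwise bound. Summed over cubes, it also gives $\int_{\{\rho=r\}}|v|^2\lesssim r^{2\alpha}|v|_0^2$. Multiply by $r^{-2\alpha-1}$ and sum over the values of $\rho$. ∎

On $\mathbb T_L$ define

$$\Phi_i=\prod_{j\ne i:\ |x_j-x_i|\le2}\frac4{|x_j-x_i|}\ \ge1.$$

This quantity does not increase with $L$, so it is largest on the base torus.

**Lemma A.3 (Clusters).** *We have $\mathbb E[\Phi_i^{5/2}\mid x_i]\lesssim1$. Any data $f_X$ have a smooth interpolant $F$ with*

$$|(1-\Delta)^mF(y)|\lesssim\max_{i:\,|y-x_i|\le1}|f(x_i)|\Phi_i,\qquad\|F\|_{H^\alpha}^2\lesssim\sum_i|f(x_i)|^2\Phi_i^2.$$

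*Also, $\mathbb E[\max_{i:|y-x_i|\le1}\Phi_i^{5/2}\mid x_n=0]\lesssim1$ uniformly in $y$.*

*Proof.* Since $d\ge3$, the function $|x|^{-5/2}$ is locally integrable. By independence the first expectation is at most $(1+C/L^d)^n\lesssim1$.

For the last claim, bound the maximum by the sum. The term $i=n$ is bounded. Each other term is at most $CL^{-d}\int_{|x-y|\le1}(1+|x|^{-5/2})\,\mathrm dx\lesssim1/n$.

Fix a smooth $\chi$ that is supported in the open unit ball and equals one near zero. Put $F=\sum_if(x_i)\varphi_i$, where

$$\varphi_i(y)=\chi(y-x_i)\prod_{j\ne i:\,|x_j-x_i|\le1}\frac{(y-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}.$$

Then $\varphi_i(x_j)=\delta_{ij}$. On the support of $\varphi_i$, each linear factor and its gradient are bounded by $2/|x_i-x_j|$. If $\Phi_i$ has $N_i$ factors, then differentiation and the overlap of supports cost at most $C(1+N_i)^{2m+1}\lesssim2^{N_i}$. This gives the pointwise bound, and integration gives the norm bound. ∎

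### A.3 Localisation

Let $\Gamma=\{z\in\mathbb C:|z|\le2,\ |\arg z|\le1/\alpha\}$, including $z=0$. We consider two cases:

- **(L)** $\lambda=1$ and $z\in\Gamma$;
- **(S)** $\lambda\le1$, $z\in\Gamma$ and $|z|\ge1/8$.

Write $\operatorname{Op}(\psi)$ for the Fourier multiplier with symbol $\psi$, and let $A_z(\xi)=(z+|\xi|^2)^\alpha$. The symmetric bilinear form $a_z(u,v)=\int v\operatorname{Op}(A_z)u$ on complex $H^\alpha$ satisfies

$$|a_z(u,v)|\le|u|_z|v|_z,\qquad\operatorname{Re}a_z(v,\bar v)\gtrsim|v|_z^2.$$

Translate so that $x_n=0$. The remaining nodes $Y$ are still independent and uniform. Let $V=\{v\in H^\alpha:v|_Y=0\}$. By the Lax–Milgram lemma there is a unique $G=G_z\in V$ with $a_z(G,v)=v(0)$ for all $v\in V$. It satisfies

$$|G(0)|^{1/2}\asymp|G|_z\asymp\sup_{v\in V}|v(0)|/|v|_z.\tag{A3}$$

Put $\varepsilon=2\pi/L$ and $\eta_j(y)=(\mathrm e^{\mathrm i\varepsilon y_j}-1)/\varepsilon$. Then $\langle y\rangle=(1+|\eta(y)|^2)^{1/2}$ is comparable to $1+\operatorname{dist}(y,0)$. Define

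$$J=(1-\Delta)^{\alpha/2},\qquad N_s(u)=\|\langle y\rangle^sJu\|.$$

By Hölder's inequality, $N_s(u)$ is log-convex in $s$. Set $\gamma=\lfloor d/2\rfloor+1\le d-1$, $s_0=\gamma-\frac14$ and $s_1=\gamma-\frac38$. Then $d/2<s_1<s_0$.

**Lemma A.4 (Localisation).** *There is a random $R\ge1$, not depending on $z$, with $\mathbb ER^k\le C(k,d,\alpha)$ for every $k$, such that*

$$N_{-1/4}(v)\lesssim R|v|_z\quad(v\in V),\qquad N_{s_0}(G)\lesssim R^p|G|_z.$$

*In case (S) one may take $R=1$, and $Y$ may be empty.*

*Proof. Step 1: weighted multipliers.* Let $\delta_j\psi(\xi)=(\psi(\xi+\varepsilon e_j)-\psi(\xi))/\varepsilon$. Checking on exponentials and iterating gives, for each multi-index $\kappa$,

$$\operatorname{Op}(\psi)\,\eta^\kappa=\sum_{\iota\le\kappa}\binom\kappa\iota\eta^{\kappa-\iota}\mathrm e^{\mathrm i\varepsilon\iota\cdot y}\operatorname{Op}(\delta^\iota\psi).\tag{A4}$$

Suppose that $\psi$ has bounded derivatives of orders $0,\dots,k$. Then $\operatorname{Op}(\psi)$ is bounded on $L^2(\langle y\rangle^{2s}\mathrm dy)$ for $|s|\le k$, uniformly in $L$. For integer $s\ge0$ this follows from Eqn. (A4) by induction. Interpolation and duality give the other values.

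Apply this fact and Eqn. (A4) to the symbol of $J$. Its shifts and difference quotients, divided by the symbol itself, have bounded derivatives of all orders. For the fixed indices used below we obtain

$$N_s(\eta^\kappa\mathrm e^{\mathrm i\varepsilon\iota\cdot y}u)\lesssim N_{s+|\kappa|}(u),\qquad N_{s+\gamma}(u)\lesssim\sum_{|\kappa|=\gamma}N_s(\eta^\kappa u)+N_{s+\gamma-1}(u).\tag{A5}$$

*Step 2: weighted coercivity.* The first claim is immediate in case (S). In case (L), the symbol $(1+|\xi|^2)^{\alpha/2}/(1+|\xi|^\alpha)$ is bounded and has bounded gradient. Step 1 and Lemma A.2 therefore give

$$N_{-1/4}(v)\lesssim\|\langle y\rangle^{-1/4}v\|+|v|_0\lesssim R|v|_0,\qquad R^2=\sup_y\rho(y)^{2\alpha+1}\langle y\rangle^{-1/2}.$$

For $k>2d$, bounding the supremum by a sum over unit cubes shows that $\mathbb ER^{2k}$ is bounded.

*Step 3: the commutator.* Let $|\kappa|=\gamma$ and $v\in V$. Multiplication by $\eta^\kappa$ preserves $V$, so $a_z(G,\eta^\kappa v)=\eta^\kappa(0)v(0)=0$. Hence the term $\iota=0$ drops out when $a_z(\eta^\kappa G,v)$ is expanded by Eqn. (A4).

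Because $d<2\alpha$, the symbol $\delta^\iota A_z/(1+|\xi|^2)^\alpha$ has bounded derivatives up to order $d-|\iota|$, uniformly in $z\in\Gamma$. Put $s=\gamma-|\iota|+\frac14$, which is at most $d-|\iota|$. The term with index $\iota\ne0$ is then bounded by

$$CN_s(G)\,N_{-s}(\eta^{\kappa-\iota}\mathrm e^{\mathrm i\varepsilon\iota\cdot y}v)\lesssim N_{\gamma-3/4}(G)\,N_{-1/4}(v).$$

Take $v=\overline{\eta^\kappa G}$ and use Step 2 twice. This gives $N_{-1/4}(\eta^\kappa G)\lesssim R^2N_{\gamma-3/4}(G)$. By Eqn. (A5) and log-convexity,

$$N_{s_0}(G)\lesssim R^2N_{\gamma-3/4}(G)\le R^2N_{s_0}(G)^{1-1/(2\gamma)}N_{-1/4}(G)^{1/(2\gamma)}.$$

All these norms are finite on the torus, so $N_{s_0}(G)\lesssim R^{4\gamma+1}|G|_z$. ∎

Step 1 and $s_1>d/2$ also give

$$\|u\|_{L^1}\lesssim N_{s_1}(u),\qquad|a_z(u,F)|\lesssim N_{s_1}(u)N_{-s_1}(F).\tag{A6}$$

For $z>0$, the number $G(0)$ is the conditional variance at $x_n$ given the other nodes. The function $G/G(0)$ is the Lagrange function of $x_n$, so the weight of $x_n$ in $T_\ell$ is $w_n(\ell)=\int G/G(0)$. Testing Eqn. (A3) with $\varphi_n$ yields, for every $\ell$,

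$$G(0)\gtrsim\Phi_n^{-2},\qquad|w_n(\ell)|\lesssim R^p\Phi_n,\tag{A7}$$

where $R$ and $\Phi_n$ are computed on the base torus. In particular $\mathbb E[\sup_\ell|w_i(\ell)|\mid x_i]\lesssim1$ for every $i$.

### A.4 The Maximal Inequality

For $z\in\Gamma$, let $s_Xf$ be the interpolant that is $a_z$-orthogonal to all functions vanishing on $X$. Write $T^z(f)=\int s_Xf$. In the interior of $\Gamma$ this equals $z^{-\alpha}\mathbf 1^\top K^{-1}f_X$, where $K$ is invertible by coercivity. It is therefore holomorphic in $z$.

Let $F\in H^\alpha$ agree with $f$ on $X$. Then $(f-s_Yf)(0)=a_z(G,F)$, and so $s_Xf-s_Yf=a_z(G,F)\,G/G(0)$. For $f=\mathrm e^{\mathrm i\xi\cdot y}$, adding the node $x_n=0$ thus changes $T^z(f)$ by

$$\Theta_z(\xi)=\frac{a_z(G_z,F)\int G_z}{G_z(0)}.\tag{A8}$$

**Lemma A.5.** *In case (L), for $z_0\in(0,1]$ and $|z|\le2z_0$,*

$$\mathbb E|\Theta_0|^2\lesssim\min\{1,|\xi|^2\}^{2\alpha},\qquad\mathbb E|\Theta_z-\Theta_0|^2\lesssim(|z|/z_0)^c\min\{1,z_0+|\xi|^2\}^{2\alpha}.$$

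*In case (S), $\mathbb E|\Theta_z-c_z|^2\lesssim\lambda^c$. Here $c_z$ is non-random, independent of $\xi$, uniformly bounded and holomorphic in $z$.*

*Proof.* Write $A\ll B$ for $A\le CR^pB$. We use two choices of $F$. The first is $F=\mathrm e^{\mathrm i\xi\cdot y}$, for which $a_z(G,F)=A_z(\xi)\int GF$. The second is the interpolant of Lemma A.3. It satisfies

$$N_{-s_1}(F)^2\lesssim Z^2:=\int\langle y\rangle^{-2s_1}\max_{i:\,|y-x_i|\le1}\Phi_i^2\,\mathrm dy,$$

and $\mathbb EZ^{5/2}\lesssim1$ by Minkowski's inequality. Lemma A.4 and Eqns. (A3) and (A6) give $|\Theta_z|\ll\min\{Z,|A_z(\xi)|\}$. Hölder's inequality now proves the first bound.

*Case (L).* Put $\varrho=|G_0|_0$. By Eqn. (A3), $|G_z|_z\lesssim\varrho$. Testing Eqn. (A3) with $G_0$ gives $\varrho^2\ll|G_z(0)|$.

The difference $H=G_z-G_0$ satisfies $a_z(H,v)=(a_0-a_z)(G_0,v)$ on $V$, and

$$|A_z(\xi)-A_0(\xi)|\lesssim|z|(|z|+|\xi|^2)^{\alpha-1}.\tag{A9}$$

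Hence $|H|_z^2\lesssim|z|N_0(G_0)N_0(H)\ll|z|\varrho^2$. It follows that $N_{-1/4}(H)\ll|z|^{1/2}\varrho$, while $N_{s_0}(H)\ll\varrho$. Log-convexity and $H(0)=a_z(G_z,H)$ give

$$N_{s_1}(H)\ll|z|^c\varrho,\qquad|H(0)|\ll|z|^{1/2}\varrho^2.$$

Similarly, $J^{-2}\operatorname{Op}(A_z-A_0)G_0$ has $N_0$-norm $\ll|z|\varrho$ and $N_{s_0}$-norm $\ll\varrho$. Therefore $|(a_z-a_0)(G_0,F)|\ll|z|^c\varrho N_{-s_1}(F)$.

Compare the three factors in Eqn. (A8) one at a time, for each choice of $F$. This yields

$$|\Theta_z-\Theta_0|\ll\min\big\{|z|^cZ,\ |z|^c|A_z(\xi)|+|A_z(\xi)-A_0(\xi)|\big\}.$$

Use the first entry for $|\xi|>1$. For $|\xi|\le1$ use the second, together with Eqn. (A9).

*Case (S).* Let $k$ be the function $G_z$ for $Y=\emptyset$, that is, the kernel itself. Put $c_z=\int k/k(0)$. By Eqn. (A3), $|k(0)|\asymp1$.

Let $r=\lambda^{-1/(2d)}\in[1,L/2]$. The probability that $Y$ meets the ball of radius $r$ about zero is at most $C\lambda^{1/2}$. Since $|\Theta_z|\lesssim Z$, Hölder's inequality shows that this event contributes at most $C\lambda^c$.

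Off this event, $\chi(\cdot/r)k\in V$ and $|G(0)|\asymp1$. Write $1-\chi(\cdot/r)=\sum_j\eta_j\chi_j$ with $\chi_j=(1-\chi(\cdot/r))\bar\eta_j/|\eta|^2$. Each $\chi_j$ has $C^m$ norm at most $C/r$. As $k-G$ is $a_z$-orthogonal to $V$,

$$N_0(k-G)\lesssim N_0\big((1-\chi(\cdot/r))k\big)\lesssim N_1(k)/r\lesssim1/r.$$

Since $N_{s_0}(k-G)\lesssim1$, log-convexity gives $N_{s_1}(k-G)\lesssim r^{-c}$. Finally $a_z(k,F)=F(0)=1$, so $|\Theta_z-c_z|\lesssim r^{-c}Z$. ∎

**Proposition A.6.** *For $f\in L^2(\nu)$ and $\theta\in(0,1]$,*

$$\mathbb E\sup_{\ell:\,\theta_\ell\le\theta}|T_\ell(f-I(f))|^2\lesssim n\sum_{\omega\ne0}\min\{1,\theta^2+h^2|\omega|^2\}^{2\alpha}|\hat f(\omega)|^2.$$

*Proof.* Assume $I(f)=0$, and denote the right-hand side by $\mathcal R$. Let $\mathcal H(f)$ be any of

$$T^0(f),\qquad T^z(f)-T^0(f),\qquad T^z(f)-c_z\sum_if(x_i).$$

The first two are taken in case (L) and the third in case (S). Each is a cubature sum whose weights do not change when all nodes are translated. Averaging over a uniform translation gives

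$$\mathbb E|\mathcal H(f)|^2=\sum_{\omega\ne0}|\hat f(\omega)|^2\,\mathbb E|\mathcal H(\mathrm e^{\mathrm i\omega\cdot x})|^2,\qquad\mathbb E\,\mathcal H(\mathrm e^{\mathrm i\omega\cdot x})=0\quad(\omega\ne0).$$

The Efron–Stein inequality [4, Ch. 3] states that $\operatorname{Var}\mathcal H\le\sum_i\mathbb E|\mathcal H-\mathcal H_i|^2$ whenever $\mathcal H_i$ does not depend on $x_i$. Let $\mathcal H_i$ be the same quantity computed without $x_i$. By Lemma A.5 with $z_0=\theta^2$ and $\xi=\omega/L$, the three second moments are respectively at most

$$C\mathcal R,\qquad C(|z|/z_0)^c\mathcal R,\qquad C\lambda^cn\operatorname{Var}_\nu(f).$$

For holomorphic $\mathcal H$ and $\zeta\in(0,1]$, the mean value inequality bounds $\sup_{\zeta/4\le z\le\zeta}|\mathcal H|^2$ by a constant times the area average of $|\mathcal H|^2$ over $\Gamma\cap\{\zeta/8\le|z|\le2\zeta\}$. Apply this to $T^z-T^0$ with $\zeta=4^{-i}z_0$ and sum the geometric series over $i\ge0$. This handles $\ell\ge h$.

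Values $\ell<h$ occur only if $\theta=1$, in which case $\mathcal R=n\operatorname{Var}_\nu(f)$. Apply the mean value inequality to the third quantity with $\zeta=1$ and $\lambda=2^{-jd}$, and sum over $j\ge1$. The remaining term is controlled by $|c_z|\lesssim1$ and $\mathbb E|\sum_if(x_i)|^2=\mathcal R$. ∎

*Proof of Thm. 2.3.* Combine Prop. A.6, for $\theta=\min\{1,h/\ell_0\}$, with Lemma A.1 and Markov's inequality. Small values of $n$ are covered by enlarging $C$. ∎

### A.5 Results on Coverage

In this subsection, norms and volumes refer to the base torus, and $[u]=\|\nabla^mu\|$. For $\tau>0$ define the truncated roughness

$$\Psi(\tau)=\sum_Q\ \inf_{p\in\Pi}\int_{3Q}\min\{1,|f-p|^2/\tau^2\}.$$

**Lemma A.7 (Decomposition).** *For each $M\ge1$ there is $C_M$ with the following property. If $n>C_M$ and $f$ is measurable, there are $\tau\ge0$ and a smooth $u$ such that either $\tau=0$ or $\Psi(\tau)=M$, and the set $B=\{|f-u|>\tau\}$ satisfies*

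$$|B|\le C_M,\qquad[u]+\|\nabla^mu\|_\infty+\|(f-u)1_{B^c}\|\le C_M\tau.$$

*Proof.* We first construct $u$ for any $\tau>0$ with $\Psi(\tau)\le M$. Scale $f$ so that $\tau=1$. Choose $p_Q\in\Pi$ such that the numbers $d_Q=\int_{3Q}\min\{1,|f-p_Q|^2\}$ sum to at most $2M$.

Equivalence of norms on $\Pi$ gives $\int_Q\min\{1,p^2\}\ge c_0\min\{1,\|p\|^2_{L^\infty(Q)}\}$. Call $Q$ *bad* if $d_Q\ge c_0/4$. There are at most $CM$ bad cells. If $Q$ and $Q'$ touch and neither is bad, then

$$\|p_Q-p_{Q'}\|^2_{L^\infty(Q)}\lesssim d_Q+d_{Q'}.\tag{A10}$$

Regard each bad cell as a box. Whenever two boxes are separated by fewer than three cells, replace them by a smallest box containing both. The sum over boxes of (longest side $+\,3$), counted in cells, does not increase. The final boxes therefore have sides at most $CM$, and for large $n$ they do not wrap around the torus.

The layer of cells around each box is connected and meets no box. For all $Q$ in the box, replace $p_Q$ by the polynomial of one fixed cell in this layer. Put $e_Q=\sum_{Q'}\|p_Q-p_{Q'}\|_{L^\infty(Q)}$, where $Q'$ runs over the cells touching $Q$. Using Eqn. (A10) away from the boxes, and chaining it along each layer, we obtain $\sum_Qe_Q^2\le C_M$.

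Let $u=\sum_Q\chi_Qp_Q$, where $(\chi_Q)$ is a smooth partition of unity by translates, with $\chi_Q$ supported in $2Q$. On $Q$ we have $u-p_Q=\sum_{Q'}\chi_{Q'}(p_{Q'}-p_Q)$, and hence $|u-p_Q|+|\nabla^mu|\lesssim e_Q$. This bounds $[u]$ and $\|\nabla^mu\|_\infty$. Adding the volume of the boxes, it also gives $\int\min\{1,|f-u|^2\}\le C_M$, which bounds $|B|$ and $\|(f-u)1_{B^c}\|$.

It remains to choose $\tau$. The function $\Psi$ is non-increasing and $\tau^2\Psi(\tau)$ is non-decreasing, so $\Psi$ is continuous. It tends to zero at infinity by dominated convergence. If it takes the value $M$, we are done.

Otherwise the construction gives some $u_\tau$ for every $\tau>0$. As $\tau\to0$ with $n$ fixed, $u_\tau-I(u_\tau)\to0$ uniformly. The means $I(u_\tau)$ stay bounded, because $f$ is finite and $|B|\le C_M<n$. Along a subsequence, $u_\tau$ thus converges to a constant $u$. Fatou's lemma gives $|\{f\ne u\}|\le C_M$, and we take $\tau=0$. ∎

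**Lemma A.8 (The data reveal the roughness).** *A stencil of side $\rho$ whose points lie in $X$ satisfies $|\Lambda f|^2\lesssim\rho^{2\alpha}\mathcal E_\ell(f)$ for all $\ell$. If $\Psi(\tau)=M$, then with probability at least $1-C\mathrm e^{-cM}-\mathrm e^{-cn}$ we have $\tau^2\lesssim\mathcal E_\ell(f)$ for all $\ell$.*

*Proof.* Let $v$ attain $\mathcal E_\ell(f)$. Since $\Lambda$ annihilates constants, $\Lambda f=\Lambda v$. The first claim follows from Eqn. (A2) if $\ell\ge h$, and from Eqn. (A1) if $\ell<h$. The same argument applies to a family of stencils with at most one on each cell, and gives

$$\sum_Q|\Lambda_Qf|^2\lesssim\mathcal E_\ell(f).$$

List the points of $X_Q$ in random order. If they form a stencil $y_0,\dots,y_q$ on $Q$, put $Z_Q=\min\{1,|\Lambda_Qf|^2/\tau^2\}$. Otherwise put $Z_Q=0$. A stencil occurs with probability at least $c$. Given this event and $y_1,\dots,y_q$, the point $y_0$ is uniform on $3Q$. Therefore $\sum_Q\mathbb EZ_Q\ge c\Psi(\tau)=cM$.

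The $Z_Q$ are independent and lie in $[0,1]$. Hence $\mathbb P(\sum_QZ_Q<1)\le\mathrm e\prod_Q\mathbb E\mathrm e^{-Z_Q}\le C\mathrm e^{-cM}$. ∎

**Lemma A.9 (The smooth part).** *Let $u$ be smooth, let $u_0=u-I(u)$, and let $f$ be measurable. Then*

$$|T_\ell(u_0)|\preceq\theta_\ell^\alpha\|u_0\|+[u]\preceq\mathcal E_\ell(f)^{1/2}+[u]+\Big(\sum_i|(f-u)(x_i)|^2\Big)^{1/2}.$$

*Proof.* We may assume that $u$ is not constant. Since $m\le2\alpha$, Prop. A.6 gives

$$\mathbb E\sup_{\theta_\ell\le\theta}|T_\ell(u_0)|^2\lesssim\theta^{4\alpha}\|u_0\|^2+[u]^2.$$

Define $\theta_*$ by $\theta_*^\alpha\|u_0\|=[u]$. For $\theta=\min\{1,\theta_*\}$ the bound is $C[u]^2$. For dyadic $\theta\in[\theta_*,1]$,

$$\mathbb E\sup_{\theta/2<\theta_\ell\le\theta}\frac{|T_\ell(u_0)|^2}{\theta_\ell^{2\alpha}\|u_0\|^2}\lesssim\theta^{2\alpha}+(\theta_*/\theta)^{2\alpha}.$$

These terms have a bounded sum, which proves the first relation.

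For the second, fix a large $\rho$. There is nothing to prove if $\|u_0\|\le\rho^m[u]$. Otherwise the Sobolev inequality on cubes of side $\rho$ gives $\|u_0\|_\infty^2\lesssim\rho^{-d}\|u_0\|^2$. Then $\sum_{X^\circ}u_0^2$ has mean $\asymp\|u_0\|^2$ and variance $\lesssim\rho^{-d}\|u_0\|^4$. Also $\sum_{X^\circ}u_0$ has mean zero and variance $\lesssim\|u_0\|^2$.

By Chebyshev's inequality and Eqn. (A1), with probability at least $1-C\rho^{-d}-C/n$,

$$\|u_0\|^2\lesssim\min_{a\in\mathbb R}\sum_{x\in X^\circ}|u(x)-a|^2\lesssim\theta_\ell^{-2\alpha}\mathcal E_\ell(f)+\sum_i|(f-u)(x_i)|^2\quad\text{for all }\ell.\qquad∎$$

*Proof of Thm. 2.1.* Choose $M$ so that the failure probability in Lemma A.8 is below $\delta/2$ for large $n$. The constants in $\preceq$ may now depend on $M$. Take $\tau$, $u$ and $B$ from Lemma A.7, and put

$$r=(f-u)1_{B^c},\qquad b=(f-u)1_B,\qquad g=u+r.$$

Then $f=g+b$, the function $g$ is bounded, and $\nu(f\ne g)\le C_M/n$. Since $|r|\le\tau$, we also have $\operatorname{osc}_n(g)\lesssim C_M\tau$.

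*The spikes.* For a node $x_i\in B$, let $P_i$ be the cube of side $\rho$ centred at $x_i$. Take $\rho$ so large that every $U_j(P_i)$ has volume at least $2C_M$. The probability that, for some $x_i\in B$, one of the sets $U_j(P_i)\setminus B$ contains no node is at most $C_Mq\,\mathrm e^{-c\rho^d}$.

Off this event, each $x_i\in B$ is the point $y_0$ of a stencil whose other points are nodes outside $B$. Thus $|b(x_i)|\le|\Lambda f|+|\Lambda u|+C\tau$. Lemma A.8 and Eqn. (A2) give

$$\max_i|b(x_i)|\preceq\mathcal E_\ell(f)^{1/2}+\tau.$$

The number of nodes in $B$ has mean at most $C_M$. By Eqn. (A7), $\sum_{x_i\in B}\sup_\ell|w_i(\ell)|$ has mean $\lesssim C_M$. Therefore

$$|T_\ell(b)|+\Big(\sum_ib(x_i)^2\Big)^{1/2}\preceq\mathcal E_\ell(f)^{1/2}+\tau.$$

*The remainder.* Prop. A.6 with $\theta=1$ gives $|T_\ell(r-I(r))|\preceq\|r\|\le C_M\tau$. Also $\mathbb E\sum_ir(x_i)^2=\|r\|^2$.

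*The smooth part.* Since $f-u=r+b$, Lemma A.9 now gives $|T_\ell(u-I(u))|\preceq\mathcal E_\ell(f)^{1/2}+\tau$.

Add the three bounds and divide by $T_\ell(1)\gtrsim n$. This gives

$$|\mu_\ell(f)-I(g)|+\operatorname{osc}_n(g)/n\preceq\big(\mathcal E_\ell(f)^{1/2}+\tau\big)/n.$$

Either $\tau=0$ or Lemma A.8 applies. In both cases, with probability at least $1-\delta/2$, the right-hand side is $\lesssim\mathcal E_\ell(f)^{1/2}/n\lesssim W_\ell(f)$ for all $\ell$. ∎

### A.6 Empirical Bayes and Larger Exactness Spaces

We first show that

$$\sigma_\ell^2\preceq1/n.\tag{A11}$$

For $\ell<h$ this follows from $\sigma_\ell^2\le z^{-\alpha}/T_\ell(1)$ and Lemma A.1. For $\ell\ge h$, Eqn. (1) gives $\sigma_\ell^2=(\sigma^{\rm BC}_\ell)^2n/T_\ell(1)$. By Lemma A.2 and the Cauchy–Schwarz inequality,

$$(\sigma_\ell^{\rm BC})^2=\sup_{v|_X=0}\frac{I(v)^2}{|v|_z^2}\lesssim n^{-2}\int\rho^{2\alpha+1}.$$

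The last expression does not depend on $\ell$ and has mean $O(1/n)$.

*Proof of Thm. 2.4.* The determinant of $K$ is the product of the conditional variances at $x_i$ given $x_1,\dots,x_{i-1}$. Each is at least the variance given all other nodes. Eqn. (A7) and the inequality of arithmetic and geometric means give

$$(\det K)^{-1/n}\lesssim n^{-1}\sum_i\Phi_i^2\preceq1.$$

For $\ell=1$, the first conditional variance is at most $Ch^{d-2\alpha}$. For $i\ge2$, Lemma A.2 with $N=i-1$ bounds the $i$th by $C\rho(x_i)^{2\alpha-d}$. In every case the positive part of its logarithm has mean $\lesssim1+\log(n/i)$. These means sum to $O(n)$, so $(\det K)^{1/n}\preceq1$ at $\ell=1$. The definition of $\hat\ell$ therefore gives $\mathcal F_{\hat\ell}(f)\preceq\mathcal F_1(f)$.

Put $e=n^{1/2}h^\beta\|f\|_{H^\beta(D)}$. Write $f=u+r$, where $u$ retains the frequencies $|\omega|\le1/h$. On the base torus, $|u|_{h^2}+[u]+\|r\|\lesssim e$. Interpolating $r$ by Lemma A.3 gives $\mathbb E\mathcal F_1(f)\lesssim e^2$. Thus $\mathcal F_{\hat\ell}(f)\preceq e^2$, and Eqn. (A11) yields $W^+_{\hat\ell}(f)\preceq e/n$.

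Finally, Lemma A.9 for $u$ and Prop. A.6 for $r$ give $|T_\ell(f-I(f))|\preceq\mathcal E_\ell(f)^{1/2}+e$. Take $\ell=\hat\ell$ and divide by $T_{\hat\ell}(1)$. ∎

*Proof of Prop. 2.5.* The number $\sigma_\ell^\pi$ is the least worst-case error among rules on $X$ that are exact on $\pi$. Hence $\sigma^\pi_\ell\ge\sigma_\ell$.

Let $p_*\in\pi$ minimise $\mathcal F_\ell(f-p)$. Since $1\in\pi$, the normal equations give

$$\mu_\ell^\pi(f)=I(p_*),\qquad\mu_\ell(f)=\mu_\ell(p_*),\qquad\mathcal E_\ell(p_*)\le\mathcal E_\ell(f).$$

By Lemma A.1 it suffices to prove $|T_\ell(p-I(p))|\preceq\mathcal E_\ell(p)^{1/2}$ simultaneously for all $p\in\pi$. Constants may now depend on $\pi$.

The first relation of Lemma A.9, applied to a basis of $\pi$, gives

$$|T_\ell(p-I(p))|^2\preceq n(\theta_\ell+h)^{2\alpha}\operatorname{Var}_\nu(p).$$

Non-zero frequencies on the base torus have $|\xi|\ge h$, so $|v|_0\gtrsim h^\alpha\|v-I(v)\|_{H^\alpha}$ there. Together with Eqn. (A1), this gives

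$$\mathcal E_\ell(p)\gtrsim(\theta_\ell+h)^{2\alpha}\min_{a\in\mathbb R}\sum_{x\in X^\circ}|p(x)-a|^2.$$

Apply Chebyshev's inequality to the entries of the Gram matrix of a basis on $X^\circ$. With probability tending to one, the minimum is $\gtrsim n\operatorname{Var}_\nu(p)$ for all $p\in\pi$. ∎

### A.7 Failure of Standard Bayesian Cubature

*Proof of Thm. 3.1.* Let $f=\epsilon+\zeta$, where $\epsilon>0$ is a small constant and $\zeta$ takes independent random signs on the cubes of a very fine grid. By Fubini's theorem it suffices to prove the claim for this random $f$. Choose the grid so fine that, with probability $1-o(1)$, the nodes lie in distinct cubes and $I(f)\ge\epsilon/2$.

On the base torus, the quadratic form $f_X\mapsto\min\{|v|_0^2:v=f\text{ on }X\}$ is unchanged by adding constants. It is a lower bound for $\mathcal F_\ell(f)$ when $\ell\ge h$. Its diagonal entries are $a_i=1/G_0(0)$, with $G_0$ centred at $x_i$. Let $\bar a$ and $\tilde a$ be their arithmetic and geometric means.

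Given $X$, the form minus $n\bar a$ is a centred Rademacher polynomial of degree two. By Bonami's inequality, its fourth moment is at most 81 times the square of its variance. It is therefore non-negative with probability at least an absolute constant $c_1>0$.

*The two means are separated.* Since $a_i\lesssim\Phi_i^2$, we have $\tilde a\le C_1$ with probability at least $0.9$. Suppose that $x_i$ has a neighbour within distance $r<1$. Then $G_0$ vanishes at that neighbour, and Hölder continuity gives

$$G_0(0)\lesssim r^cN_0(G_0)\lesssim r^cR_i^pG_0(0)^{1/2},$$

where $R_i$ is the variable of Lemma A.4 centred at $x_i$. So $a_i\ge2C_1$ unless $R_i\gtrsim r^{-c/p}$.

With probability $1-o(1)$, at least $cr^dn$ nodes have such a neighbour. To see this, count the $X_Q$ that consist of one close pair. Since $R_i$ has all moments, the expected fraction of nodes with $R_i\gtrsim r^{-c/p}$ is $o(r^d)$ as $r\to0$. Fix a small $r$. Then, with probability at least $0.75$, a fixed positive fraction of the ratios $a_i/\tilde a$ are at least two. On that event

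$$\frac{\bar a}{\tilde a}-1=\frac1n\sum_i\Big(\frac{a_i}{\tilde a}-1-\log\frac{a_i}{\tilde a}\Big)\ge c_2>0.$$

*The likelihood.* For $0<z\le z_1\le1$, Eqn. (A9) and Lemma A.4 give

$$(K^{-1})_{ii}\le|G_0|_z^2/G_0(0)^2\le(1+Cz_1R_i^p)a_i.$$

By Hadamard's inequality and Markov's inequality, with probability at least $0.9$ we have $(\det K)^{-1/n}\le\mathrm e^{Cz_1}\tilde a$ for all such $z$. Choose $z_1$ and $\epsilon$ small. With probability at least $c_1/2$, all $\ell\ge hz_1^{-1/2}$ then satisfy

$$\mathcal L(\ell)\ge n(1+c_2)\mathrm e^{-Cz_1}>n(1+\epsilon)^2\ge|f_X|^2.$$

As $\ell\to0$ the correlation matrix tends to the identity, so $\mathcal L(\ell)\to|f_X|^2$. This proves the first claim.

*The errors and the width.* Thm. 2.3 gives $|\mu_\ell(f)-I(f)|\preceq n^{-1/2}$. For $\ell<Ch$, Lemma A.1 gives $\sigma_\ell^2/k_\nu\gtrsim z^\alpha L^d/n\ge c$. By Eqn. (1), the BC error is then at least $c\epsilon$ for large $n$. Finally, $\mathcal F_\ell(f)\lesssim\sum_i\Phi_i^2\preceq n$, and Eqn. (A11) bounds the BC width by $Cn^{-1/2}$. The constants can be chosen so that these bounds fail with total probability below $c_1/4$. ∎
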